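# On the undecidability of the limit of a trust region algorithm

Claude

*Autonomous unpublished manuscript*

**Summary.** Yuan's trust region algorithm for the $L_\infty$ penalty function may approach a Kuhn–Tucker point, a singular stationary point or an infeasible stationary point. We prove that, in exact arithmetic, it is undecidable which of these occurs, and whether the penalty parameter stays bounded. Given the initial parameters (with $\Delta_1\ge1$ and $\delta_1\le1/4$) and a bound on the Hessian approximations, this holds for a single problem with eight variables, a linear objective and quadratic constraints, the starting point being the only input. The iterates simulate a counter machine, from an open set of starting points and for all symmetric matrices within the bound. The final penalty parameter of a successful run has no computable bound. For the SQP method with matrices whose eigenvalues lie in a given positive interval, we prove that it is undecidable whether the limit is a local minimizer, on a problem that satisfies the Mangasarian–Fromovitz condition everywhere.

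*Mathematics Subject Classification:* 65K05, 90C30, 03D35

## 1. Introduction

This paper concerns the iterates that penalty methods generate for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m, \tag{1.1}$$

where $f$ and the $c_i$ are polynomials of degree at most two with rational coefficients.

Building on Fletcher [10] and Burke [4], Yuan [20] gave a trust region algorithm that doubles its penalty parameter $\sigma_k$ whenever the predicted reduction is small. His analysis has three cases. If $\sigma_k$ is bounded, the iterates cluster at a Kuhn–Tucker point. Otherwise they cluster at an infeasible stationary point or at a singular stationary point. His local theory takes the first case as an assumption.

One would like to tell from the problem and the starting point which case occurs. Later work depends on the same information. The complexity bounds of Cartis, Gould and Toint [6] differ according to whether the penalty parameter is bounded. Byrd, Nocedal and Waltz [5] design rules to control its growth. Bolte and Pauwels [3] prove that penalty SQP methods converge for semi-algebraic data under a qualification condition, and weaker conditions for related methods are still being studied [14]. Such conditions are sufficient for success. We show that, for Yuan's algorithm, no condition that can be checked is both necessary and sufficient.

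The known hardness results are of a different kind. For quadratic programs, finding a local minimizer is NP-hard [1] and finding a Kuhn–Tucker point is CLS-complete [8]. The simplex method [9] and online gradient descent [7] can encode PSPACE computations. The convergence set of Newton's method can be undecidable over the reals [2], but this is a geometric statement about a different model of computation.

Undecidability in Turing's sense is known for piecewise affine maps [15, 19] and for basins of attraction of analytic systems [11]. The closest result is that of Löfberg [16] on the stability of model predictive control, where each step solves a quadratic program. In these works the dynamics can be designed directly. Here only the data of (1.1) can be chosen. The steps must reduce a penalty function, and the Hessian approximations are not under our control. We know of no earlier result of this kind for a descent method with polynomial data.

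Our main result is Theorem 5.4. Fix the initial parameters and a bound on the matrices, as in Assumption 2.2. For any two-counter machine we construct a problem in $\mathbb R^8$ on which the three cases of [20] are the three possible outcomes of the machine:

- if the machine accepts, the algorithm stops at the global solution;
- if it rejects, the iterates converge to a singular stationary point that is not a Kuhn–Tucker point;
- if it runs forever, they converge to an infeasible stationary point.

The machine is encoded entirely in constraints that are redundant and inactive on the feasible set. Degree two is the least possible for the constraints, by Lemma 2.4.

A small example shows the mechanism. Linearize the equation $x_1(x_2+x_1/2)=0$ at the point $(u,0)$. The result is

$$u\,(z_1+z_2-u/2)=0. \tag{1.2}$$

If other terms force $z_1=0$, then $z_2=u/2$. Thus one step moves a number to another variable and multiplies it by a constant. Our iterates shrink by one half at each step while $\sigma_k$ doubles, so the linearized constraints keep enough weight to determine the step, whatever the matrix is.

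We use three known ideas: the coding of machines by piecewise affine maps [15, 19], the realization of such maps by parametric optimization [12], and the stability of a unique solution of a linear program under small changes of the objective [17].

Sect. 2 states the algorithm. Sect. 3 encodes a machine in quadratic functions, and Sect. 4 defines the problem and its stationary points. The main theorem is proved in Sect. 5. Sect. 6 treats the SQP method, and Sect. 7 discusses the scope of the results.

## 2. The algorithm

If a function $F=\max_iF_i$ is given as a maximum of finitely many quadratics, we write

$$F(x;z)=\max_i\{F_i(x)+\nabla F_i(x)^T(z-x)\}.$$

This is convex in $z$. A sum of such functions is regarded as the maximum of all sums of their pieces, so $(F+F')(x;z)=F(x;z)+F'(x;z)$. The notation $y=y'\pm\epsilon$ means $|y-y'|\le\epsilon$.

Let $v(x)=\max\{0,-c_1(x),\dots,-c_m(x)\}$. The penalty function and its model are

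$$P_k(x)=f(x)+\sigma_kv(x),\qquad \phi_k(d)=\nabla f(x_k)^Td+\tfrac12d^TB_kd+\sigma_kv(x_k;x_k+d).$$

**Algorithm 2.1.**

*Step 1.* Choose $x_1$ and positive $\Delta_1,\sigma_1,\delta_1$. Set $k=1$.

*Step 2.* Choose a symmetric matrix $B_k$. Let $s_k$ be a global minimizer of $\phi_k$ on $\|d\|_\infty\le\Delta_k$, taking $s_k=0$ if zero is one. Put $\mathrm{Pred}_k=\phi_k(0)-\phi_k(s_k)$. If $s_k=0$ and $x_k$ is feasible, stop. If $s_k=0$ and $x_k$ is infeasible, keep the point and the radius and go to Step 4.

*Step 3.* Put $\mathrm{Ared}_k=P_k(x_k)-P_k(x_k+s_k)$ and $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$. If $r_k\le0$, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\|s_k\|_\infty/4$. Otherwise set $x_{k+1}=x_k+s_k$ and

$$\Delta_{k+1}=\begin{cases}\max\{2\Delta_k,4\|s_k\|_\infty\},&r_k>0.9,\\ \Delta_k,&0.1\le r_k\le0.9,\\ \min\{\Delta_k/4,\|s_k\|_\infty/2\},&r_k<0.1.\end{cases}$$

*Step 4.* If

$$\mathrm{Pred}_k<\delta_k\sigma_k\min\{\Delta_k,v(x_k)\}, \tag{2.1}$$

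set $\sigma_{k+1}=2\sigma_k$ and $\delta_{k+1}=\delta_k/4$. Otherwise keep both. Increase $k$ and go to Step 2.

As printed in [20], the algorithm stops at every zero step and omits the test (2.1) after a rejected step. The convergence proof there uses the test at every iteration, and we follow the proof. The difference matters only in case (b) of Theorem 5.4. In its other cases, and in Theorem 6.1, the two versions generate the same iterates.

**Assumption 2.2.** *$\Delta_1\ge1$, $\delta_1\le1/4$, and $\|B_k\|_2\le\beta$ for all $k$, where $\beta$ is a given positive integer.*

The values $\Delta_1=10$ and $\delta_1=0.01$ used in [20] satisfy this assumption. The matrices may be indefinite and may depend on the earlier iterations in any way.

We need the following standard fact.

**Lemma 2.3.** *Suppose that the algorithm does not stop, and that $x_k$, $B_k$ and $\sigma_k$ are bounded. Then there is no $\epsilon>0$ such that $\mathrm{Pred}_k\ge\epsilon\min\{\Delta_k,1\}$ for all large $k$.*

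*Proof.* Suppose there is. Since $\mathrm{Pred}_k=O(\|s_k\|+\|s_k\|^2)$, we have $\|s_k\|_\infty\ge\epsilon'\min\{\Delta_k,1\}$ for some $\epsilon'>0$. Since $\mathrm{Ared}_k-\mathrm{Pred}_k=O(\Delta_k^2)$, a sufficiently small radius is not reduced. A reduced radius is at least $\|s_k\|_\infty/4$. Hence $\inf\Delta_k>0$.

It follows that $r_k\ge0.1$ infinitely often. Each such iteration reduces the penalty function, which is eventually independent of $k$, by at least a fixed amount. This contradicts the boundedness of $x_k$. □

For linear constraints the behaviour of $\sigma_k$ is easy to decide.

**Lemma 2.4.** *If the $c_i$ are affine and $x_k$, $B_k$ are bounded, then $\sigma_k$ is bounded if and only if (1.1) is feasible.*

*Proof.* If (1.1) is infeasible, then $v(x_k)$ is bounded away from zero, and Lemma 2.3 shows that (2.1) holds infinitely often.

If it is feasible, Hoffman's bound [13] gives a constant $H$ such that the distance $\rho$ from $x_k$ to the feasible set is at most $Hv(x_k)$. When $\rho>0$ and $\sigma_k$ is large, a step towards the nearest feasible point gives

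$$\mathrm{Pred}_k\ge\min\{1,\Delta_k/\rho\}\,\big(\sigma_kv(x_k)-O(\rho)\big)\ge\tfrac12\sigma_k\min\{v(x_k),\Delta_k/H\}.$$

Hence (2.1) can hold only finitely often. □

## 3. Counter machines and linearized constraints

A *machine* has states $0,\dots,N-1$ and two counters $n_1,n_2$ with non-negative integer values. Two nonzero states are halting states, one accepting and one rejecting. In any other state $q$, the machine moves to a state $q'$ and adds $i_1,i_2\in\{-1,0,1\}$ to the counters. The triple $(q',i_1,i_2)$ depends only on $q$ and on which counters are zero. On input $\nu$ the initial configuration is $(q,n_1,n_2)=(0,\nu,0)$.

A *code* of the configuration $(q,n_1,n_2)$ is any vector

$$\xi=(\xi_0,\xi_1,\xi_2)^T=(1,\;2q+\theta_14^{-n_1},\;\theta_24^{-n_2})^T,\qquad \theta_1,\theta_2\in(\tfrac34,\tfrac54). \tag{3.1}$$

Its *label* is the integer point $p$ nearest to $(\xi_1,\xi_2)$. Then $p\in\{0,\dots,2N-1\}\times\{0,1\}$ and $|\xi_j-p_j|\le1/3$ for $j=1,2$. The label determines the state and which counters are zero.

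For $X=(X_0,X_1,X_2)^T$ put $\ell_p(X)=\|p\|_2^2X_0-2p_1X_1-2p_2X_2$. Comparing squared distances to integer points, we see that a code with label $p$ satisfies

$$\ell_{p'}(\xi)\ge\ell_p(\xi)+\tfrac13\qquad(p'\ne p). \tag{3.2}$$

For a non-halting label define

$$M_p=\frac12\begin{pmatrix}1&0&0\\2q'-2q\,4^{-i_1}&4^{-i_1}&0\\0&0&4^{-i_2}\end{pmatrix},\qquad \zeta_p=0\in\mathbb R^2. \tag{3.3}$$

Then $2M_p\xi$ is a code of the next configuration, with the same $\theta_1,\theta_2$. For a halting label put $M_p=0$, with $\zeta_p=(\frac12,0)^T$ if the state is accepting and $\zeta_p=(0,\frac12)^T$ if it is rejecting.

The variables are $x=(X,Y,Z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^2$, and we write $Z=(a,b)$. Let $\mathbf 1$ denote a vector of ones. For each label $p$, consider the sign vectors $\omega=(\omega_Y,\omega_Z)\in\{\pm1\}^3\times\{\pm1\}^2$, with the restriction $\omega_Z=\mathbf 1$ if $p$ is non-halting. Define

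$$L_{p,\omega}(x)=A\,\mathbf 1^TX+K\ell_p(X)+\omega_Y^T(Y+M_pX)+\omega_Z^T(Z+X_0\zeta_p), \tag{3.4}$$

$$h_{p,\omega}(x)=(\mathbf 1^TX)\,L_{p,\omega}(x)+SY_0^2,\qquad \bar h_{p,\omega}(X,Y,Z)=h_{p,\omega}(Y,X,Z). \tag{3.5}$$

The positive integers $K$, $A$ and $S$ are chosen below.

Let $Q$ be the maximum of all the quadratic forms $h_{p,\omega}$ and $\bar h_{p,\omega}$. Let $D$ be the $l_1$ distance to $\Omega=\mathbb R^6_+\times[0,1]^2$. It is a maximum of affine functions, one of which is zero. For $\alpha>0$ put

$$G(x)=Q(x)+ab-\alpha(a^2+b^2)+2D(x). \tag{3.6}$$

Thus $G$ is a maximum of finitely many quadratics, and it is symmetric in $X$ and $Y$.

**Definition 3.1.** The point $x$ *represents* a configuration with label $p$ at *scale* $u>0$ if $X=u\xi$ for a code $\xi$ of the configuration, and one of the following holds:

1. the configuration is halting, $Y=0$ and $Z=0$;
2. it is not halting, $\|Y\|_1+\|Z\|_1<u^2$, and $Y+M_pX$ is a positive multiple of a code of the next configuration.

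The *target* of $x$ is $T=(0,\;Y+M_pX,\;u\zeta_p)$. We use the same terms when the roles of the first two blocks are exchanged.

The points that represent a non-halting configuration, at scales in an open interval, form an open set. It contains $(u\xi,0,0)$ for every such scale $u$ and every code $\xi$. The target of a point in this set represents the next configuration at scale $u/2\pm u^2$. The new scale is exactly $u/2$ if the other two blocks of the point are zero.

**Lemma 3.2.** *The integers $K$, $A$ and $C\ge1$ can be chosen, depending only on the machine, so that the following holds with $S=100C$. For every $\alpha>0$ there is $\eta\in(0,1/8]$ such that, if $x$ represents a configuration at scale $u\le\eta$ and has target $T$, then*

$$\|x\|_1\le Cu,\quad\|T-x\|_1\le Cu,\quad G(x)=(S\pm C)u^2,\quad|G(x;T)|\le Cu^2, \tag{3.7}$$

$$G(x;z)\ge G(x;T)+\tfrac u2\|z-T\|_1\qquad\text{for all }z\in\mathbb R^8. \tag{3.8}$$

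*Moreover, $G(T)=(S/4\pm C)u^2$ if the configuration is not halting, and $G(T)=-\alpha u^2/4$ if it is.*

*Proof.* By symmetry we may assume $X=u\xi$. Let $p$ be the label, and put $\mu=\mathbf 1^TX\ge u$. For $z=(X',Y',Z')$ and any label $p'$,

$$h_{p',\omega}(x;z)=\mu\,[L_{p',\omega}(z)-L_{p',\omega}(x)]+(\mathbf 1^TX')L_{p',\omega}(x)+S(2Y_0Y_0'-Y_0^2). \tag{3.9}$$

At $z=T$ the middle term vanishes, and the bracket equals

$$-A\mu-K\ell_{p'}(X)+\omega_Y^T(M_p-M_{p'})X+\omega_Z^T\big(u(\zeta_p-\zeta_{p'})-Z\big). \tag{3.10}$$

For $p'=p$ this does not depend on $\omega$, because either $Z=0$ or $\omega_Z=\mathbf 1$. The last two terms of (3.10) are $O(u)$, with a constant that depends only on the machine. By (3.2) we can therefore fix $K$ so that (3.10) is greatest when $p'=p$. We then fix $A$ so that, in every $L_{p',\omega}$, each component of $X$ has coefficient at least one.

There is now a constant $C_0\ge1$, independent of $S$ and $\alpha$, such that the pieces (3.5) satisfy

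$$|h(x)|,\quad|h(x;T)|,\quad|\bar h(x)-Su^2|,\quad|\bar h(x;T)+Su^2|\ \le\ C_0u^2$$

for all sufficiently small $u$. Indeed, the remaining terms that contain $S$ have a factor $Y_0$ and are $O(Su^3)$. Choose $C\ge C_0+3$ so that the first two bounds of (3.7) hold, and put $S=100C$.

Then every $\bar h(x;T)$ is smaller than every $h(x;T)$. Consequently

$$Q(x;T)=h_{p,\omega}(x;T)\qquad\text{for every admissible }\omega. \tag{3.11}$$

Also $D(x)\le u^2$ and $D(T)=0$. The form $ab-\alpha(a^2+b^2)$ contributes $O(u^4)$ to $G(x)$ and to $G(x;T)$. This proves (3.7) for small $u$.

To prove (3.8), first let $z\in\Omega$. Choose $\omega$ to give the signs of the last five components of $z-T$. This choice is admissible, because $Z'\ge0$ and $\zeta_p=0$ for a non-halting label. By the choice of $A$,

$$L_{p,\omega}(z)-L_{p,\omega}(T)\ge\|z-T\|_1,\qquad L_{p,\omega}(x)\ge u-u^2\ge0.$$

The gradient of $ab-\alpha(a^2+b^2)$ at $x$ has infinity norm at most $(1+2\alpha)u^2$. Hence (3.9) and (3.11) give

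$$G(x;z)-G(x;T)\ge\big(u-(2S+1+2\alpha)u^2\big)\|z-T\|_1,$$

which implies (3.8) on $\Omega$ for small $u$.

For general $z$, let $\bar z$ be its projection onto $\Omega$. When $u$ is small, the function $G(x;\cdot)-2D$ has Lipschitz constant at most one in the $l_1$ norm. Thus $G(x;z)\ge G(x;\bar z)+\|z-\bar z\|_1$, and (3.8) follows.

The last assertion follows from (3.7) applied to $T$ in the non-halting case, and from (3.6) in the halting case. □

After a halting configuration, the target lies on the $a$ axis or the $b$ axis. The next lemma describes the linearization there.

**Lemma 3.3.** *Let $x=(0,0,(a,0))$ with $0<a\le1$. For $z=(X',Y',(a',b'))$,*

$$G(x;z)\ge\alpha a^2-2\alpha aa'+2\,\mathrm{dist}(a',[0,1])+\tfrac a2\big(\|X'\|_1+\|Y'\|_1+|b'|\big), \tag{3.12}$$

*with equality if $X'=Y'=0$ and $b'=0$. The same holds with $a$ and $b$ exchanged.*

*Proof.* The pieces with $\omega_Z=\mathbf 1$ give

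$$Q(x;z)\ge a\max\{\mathbf 1^TX',\mathbf 1^TY'\}\ge\tfrac a2(\mathbf 1^TX'+\mathbf 1^TY'),$$

and $Q(x;z)=0$ if $X'=Y'=0$. The linearization of $ab-\alpha(a^2+b^2)$ is $ab'+\alpha a^2-2\alpha aa'$. The term $2D(z)$ compensates for any negative components of $X'$, $Y'$ and $b'$. □

## 4. Stationary points

Put $x^A=(0,0,(1,0))$ and $x^R=(0,0,(0,1))$. Let $l_1,\dots,l_8$ be the affine functions

$$X_j+b,\quad Y_j+b\quad(j=0,1,2),\qquad b,\qquad a+b-1.$$

They vanish at $x^A$ and have linearly independent gradients. Our problem is

$$\min\ f(x)=\sum_{i=1}^8l_i(x)\quad\text{subject to}\quad l_i(x)\ge0,\quad i=1,\dots,8, \tag{4.1}$$

$$\|x-x^R\|_2^2+4(b-1)\le0, \tag{4.2}$$

$$(b-\tfrac12)(1-b)\le0, \tag{4.3}$$

$$\gamma+G(x)\le0. \tag{4.4}$$

Here (4.4) stands for one quadratic constraint for each piece of $G$. The gradient $g$ of $f$ satisfies $\|g\|_\infty=8$ and $\|g\|_2\le9$. Also $f(x^A)=0$ and $f(x^R)=7$.

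Let $V_0$ be the maximum violation of the constraints in (4.1)–(4.3), and let $V=\max\{V_0,\gamma+G\}$. All the constraints are multiplied by a positive integer $\Lambda$ before the algorithm is applied. Thus $v=\Lambda V$, and we write $w_k=\Lambda\sigma_k$.

Choose an integer $\gamma\ge2$ such that

$$V_0(x;z)\le\gamma-1\qquad\text{whenever }\|x\|_\infty,\|z\|_\infty\le1. \tag{4.5}$$

The set $E=\{x:V_0(x)\le1/100\}$ is compact. On its subset $E_R=\{x\in E:b>3/4\}$, constraints (4.2) and (4.3) give

$$|b-1|\le4V_0(x),\qquad\|x-x^R\|_2^2\le17V_0(x). \tag{4.6}$$

Let $e_1$ be the first coordinate vector. Choose an integer $\alpha\ge1$ so large that

$$\gamma+G(x)<0\quad(x\in E),\qquad\gamma+G(x;z)<0\quad(x\in E_R,\ z\in\{x^R,x^R-e_1\}). \tag{4.7}$$

This is possible. In the first expression the coefficient of $-\alpha$ is $a^2+b^2\ge0.49$. In the second it is $1-\|Z-(0,1)\|_2^2\ge0.83$, by (4.6). In particular $V=V_0$ on $E$, and the constraints (4.4) are redundant and inactive on the feasible set.

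We use the terms of [20].

**Definition 4.1.** A point $x$ is an *infeasible stationary point* if $v(x)>0$ and $v(x;z)\ge v(x)$ for all $z$. It is a *singular stationary point* if it is feasible and is a limit of infeasible points $y$ along which

$$\min_{\|z-y\|_\infty\le v(y)}v(y;z)/v(y)\to1.$$

**Lemma 4.2.** *The point $x^A$ is the unique global solution of (4.1)–(4.4). Its active gradients are independent and its nonzero multipliers all equal $1/\Lambda$. The point $x^R$ is a singular stationary point and is not a Kuhn–Tucker point. The origin is an infeasible stationary point.*

*Proof.* The active constraints at $x^A$ are exactly the $l_i$, and $f$ is their sum. This gives the assertions about $x^A$.

By (4.7), $V(x^R;x^R-e_1)=0$, while $g^Te_1=1$. Hence $x^R$ is not a Kuhn–Tucker point. For small $\kappa>0$, let $y$ have $a=\kappa$, $b=1-\kappa$, $X_0=(9\kappa/2-3\kappa^2)^{1/2}$ and all other components zero. Only (4.2) and (4.3) are violated at $y$, both by $\kappa/2-\kappa^2$. The combination of their gradients with weights $1/9$ and $8/9$ tends to zero with $\kappa$. Hence $v(y;z)\ge v(y)-o(1)\|z-y\|_\infty$, and $x^R$ is singular.

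Finally, $G(0;z)=2D(z)\ge0$. Therefore $V(0;z)\ge\gamma=V(0)$ for all $z$. □

## 5. Global convergence

Let Assumption 2.2 hold. Put $\Gamma=8+6\beta\Delta_1$ and $W=8\Gamma$. On the box $\|d\|_\infty\le2\Delta_1$, the function $g^Td+\frac12d^TB_kd$ has Lipschitz constant at most $\Gamma$ in the $l_1$ norm.

Let $U_\nu$ be the open set of points that represent the initial configuration for input $\nu$ at a scale $u$ with $W<w_1u<2W$. Fix a rational $u_0$ in this range. Then $U_\nu$ contains the rational point

$$x^{(\nu)}=u_0\,(1,4^{-\nu},1,0,0,0,0,0)^T. \tag{5.1}$$

Throughout this section $\Lambda$ is sufficiently large. How large depends on the machine and on $\Delta_1,\sigma_1,\delta_1,\beta$, but not on $\nu$ or on the matrices. In particular we require

$$w_1\ge16,\qquad\frac{2W}{w_1}\le\min\Big\{\eta,\frac1{2C},\frac1{2\alpha}\Big\},\qquad\frac{32SW^2}{w_1}<\delta_1\sigma_1. \tag{5.2}$$

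**Lemma 5.1.** *Let $x_1\in U_\nu$. If the machine makes at least $k-1$ steps on input $\nu$, then $x_k$ represents the configuration reached after $k-1$ steps, at a scale $u_k\le u_1$, and*

$$\Delta_k=\Delta_1,\qquad\sigma_k=2^{k-1}\sigma_1,\qquad W/2\le w_ku_k\le4W. \tag{5.3}$$

*If the machine halts after $t$ steps, then $\sigma_{t+2}=2^{t+1}\sigma_1$. Moreover, $x_{t+3}=x^A$ if it accepts and $x_{t+3}=x^R$ if it rejects.*

*Proof.* The first assertion holds for $k=1$. Assume it for $k$, drop the index from $x_k,u_k,w_k$, and let $T$ be the target of $x$.

By (4.5), (5.2) and Lemma 3.2, the values $V(x)$, $V(T)$ and $V(x;T)$ are all determined by the constraints (4.4). Hence (3.8) gives, for every $d$ in the trust region,

$$\phi_k(d)-\phi_k(T-x)\ge(wu/2-\Gamma)\|x+d-T\|_1\ge\Gamma\|x+d-T\|_1. \tag{5.4}$$

Since $\|T-x\|_\infty\le1\le\Delta_k$, the unique solution of the subproblem is $s_k=T-x$. From (3.7) and $\Gamma\le wu$ we get

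$$\mathrm{Pred}_k=(S\pm3C)\,wu^2.$$

It follows that

$$\mathrm{Pred}_k\le32SW^2/w_k<2^{1-k}\delta_1\sigma_1=\delta_k\sigma_k.$$

As $\min\{\Delta_k,v(x_k)\}\ge1$, the test (2.1) holds and $\sigma_k$ is doubled.

If the configuration is not halting, then $\mathrm{Ared}_k=(3S/4\pm3C)wu^2$. Thus $72/103\le r_k\le78/97$, so the step is accepted and the radius is unchanged. The scales satisfy $u_1/4\le u_2\le u_1$ and $u_{k+1}=u_k/2$ for $k\ge2$. This proves the first assertion for $k+1$.

If the configuration is halting, then $k=t+1$ and $\mathrm{Ared}_k\ge(S-2C)wu^2$. Hence $r_k>0.9$, $x_{k+1}=T$ and $\Delta_{k+1}=2\Delta_1$. In the accepting case $T=(0,0,(a,0))$ with $a=u/2$, so $w_{k+1}a\ge W/2$. Since $\alpha\ge1$ and $2\alpha a\le1$, Lemma 3.3 gives

$$G(T;z)\ge G(T;x^A)+\tfrac a2\|z-x^A\|_1,\qquad G(T;x^A)\ge-1.$$

The argument of (5.4) now shows that $s_{k+1}=x^A-T$. In the rejecting case it shows that $s_{k+1}=x^R-T$. Either step is accepted, because $P_{k+1}(T)\ge w_{k+1}-1>7$. □

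**Lemma 5.2.** *If the machine accepts, the algorithm stops at $x^A$.*

*Proof.* Since $w_k\ge16$, we have $P_k(x)\ge\sum_i|l_i(x)|$. Thus $x^A$ is the unique global minimizer of $P_k$. Every nonzero trial step from $x^A$ is rejected, and the radius is divided by at least four. The test (2.1) fails at a feasible point. At $x^A$ we also have

$$\phi_k(d)-\phi_k(0)\ge\sum_i|l_i(x^A+d)|-\tfrac\beta2\|d\|_2^2,$$

which is positive for small $d\ne0$. Hence $s_k=0$ after finitely many iterations. □

**Lemma 5.3.** *If the machine rejects, then $\sigma_k\to\infty$ and $x_k\to x^R$.*

*Proof.* Put $R_w(x)=f(x)-7+wV(x)$. The constants $C_1,\dots,C_4$ below do not depend on $\Lambda$. On $E_R$, (4.6) gives $|f-7|\le9\sqrt{17V}\le wV/2+C_1/w$. Thus

$$\tfrac12wV-C_1/w\le R_w\le\tfrac32wV+C_1/w\qquad\text{on }E_R. \tag{5.5}$$

We first examine when $\sigma_k$ can be doubled at a point $x=x_k\in E_R$. This requires $V=V(x)>0$. Let $\rho=\|x-x^R\|_2$.

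Linearize the constraints at $x$ and evaluate them at $x^R$. Those in (4.1) and (4.2) are satisfied by convexity, and those in (4.4) by (4.7). Constraint (4.3) has the value $(1-b)^2\le16V^2\le V/2$. So $V(x;x^R)\le V/2$.

Put $C_2=9+\beta+\delta_1\sigma_1$. The step $\min\{1,\Delta_k/\rho\}(x^R-x)$ shows that

$$\mathrm{Pred}_k\ge\min\{1,\Delta_k/\rho\}\,(w_kV/2-C_2\rho).$$

If $w_kV\ge4C_2\rho$, the right side is at least

$$\min\{w_kV/4,\,C_2\Delta_k\}\ge\delta_k\sigma_k\min\{\Lambda V,\Delta_k\},$$

and (2.1) fails. Doubling therefore implies $w_kV<4C_2\rho\le4C_2\sqrt{17V}$. By (5.5), it implies

$$R_{w_k}(x_k)\le C_3/w_k \tag{5.6}$$

for a constant $C_3$.

Put $C_4=6C_3+4C_1$. We prove by induction that, for $k\ge t+3$,

$$x_k\in E_R,\qquad R_{w_k}(x_k)\le C_4/w_k. \tag{5.7}$$

This holds at $x_{t+3}=x^R$. Assume it for $k$. Then $R_{w_k}(x_{k+1})\le C_4/w_k\le1$ for large $\Lambda$. Since $V_0$ grows quadratically, $f+V_0$ is bounded below. Hence $x_{k+1}\in E$ for large $\Lambda$.

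Suppose that $b\le3/4$ at $x_{k+1}$. The function in (4.3) is concave in $b$, with maximum value $1/16$ at $b=3/4$. Its tangent at $x_k$ therefore gives $V(x_k;x_{k+1})\ge1/16$. As $E$ is bounded,

$$\mathrm{Pred}_k\le w_k\big(\tfrac1{100}-\tfrac1{16}\big)+O(1)<0$$

for large $\Lambda$, which is impossible. Thus $x_{k+1}\in E_R$.

If $\sigma_k$ is unchanged, (5.7) follows for $k+1$. If it is doubled, then (5.5) and (5.6) give

$$R_{2w_k}(x_{k+1})\le3R_{w_k}(x_{k+1})+2C_1/w_k\le C_4/(2w_k).$$

This completes the induction. By (4.6), (5.5) and (5.7), $\|x_k-x^R\|=O(1/w_k)$.

It remains to show that $w_k\to\infty$. For fixed $w$, the quantity $-g^Te_1+w[V(x;x-e_1)-V(x)]$ equals $-1$ at $x^R$. It is therefore at most $-1/2$ in a neighbourhood of $x^R$. If $w_k=w$ and $x_k$ lies in this neighbourhood, a step along $-e_1$ gives

$$\mathrm{Pred}_k\ge\tfrac14\min\{\Delta_k,1/(2\beta)\}.$$

In particular the algorithm does not stop, since $x^R$ is the only feasible point of $E_R$. On the rest of $E_R$, $V$ is bounded away from zero. If (2.1) failed for all large $k$, we would therefore have $\mathrm{Pred}_k\ge\epsilon\min\{\Delta_k,1\}$ for some $\epsilon>0$ and all large $k$. This contradicts Lemma 2.3. □

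We can now state the main result.

**Theorem 5.4.** *Let a machine and parameters $\Delta_1,\sigma_1,\delta_1,\beta$ as in Assumption 2.2 be given, and let $\Lambda$ be sufficiently large. Apply Algorithm 2.1 to (4.1)–(4.4), with the constraints multiplied by $\Lambda$. For every input $\nu$, every $x_1\in U_\nu$ and all symmetric matrices with $\|B_k\|_2\le\beta$, the following statements hold.*

*(a) If the machine accepts after $t$ steps, the algorithm stops at the global solution $x^A$, with a penalty parameter of at least $2^{t+1}\sigma_1$.*

*(b) If the machine rejects, then $\sigma_k\to\infty$ and $x_k$ converges to the singular stationary point $x^R$, which is not a Kuhn–Tucker point.*

*(c) If the machine does not halt, then $\sigma_k\to\infty$ and $x_k$ converges to the infeasible stationary point $0$.*

*Proof.* Parts (a) and (b) follow from Lemmas 4.2 and 5.1–5.3. In case (c), (5.3) holds for all $k$, so $\|x_k\|_1\le Cu_k\to0$. □

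For every partial recursive function $\psi$ with values in $\{0,1\}$, there is a two-counter machine that, on input $2^j$, accepts if $\psi(j)=1$, rejects if $\psi(j)=0$, and otherwise does not halt [18, Chap. 14]. Take a function $\psi$ that has no total recursive extension, and call the machine $\mathcal M$. Its accepted, rejected and non-halting inputs form three non-recursive sets, since a decision procedure for any one of them would yield such an extension.

**Corollary 5.5.** *For given parameters as in Assumption 2.2, there is one problem in $\mathbb R^8$, with rational data, a linear objective and quadratic constraints, that has the following properties. They hold for any rule that chooses the matrices within the bound $\beta$.*

1. *From each starting point (5.1), the iterates converge or stop at one of three known points. For each of these points, it is undecidable whether it is the limit. It is also undecidable whether $\sigma_k$ is bounded.*
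2. *Among the runs from these points that reach the solution, neither the final penalty parameter nor the number of iterations is bounded by a computable function of the binary length of $x_1$.*
3. *The set of starting points for which $\sigma_k$ is bounded is not semi-algebraic.*

*Proof.* Apply Theorem 5.4 to $\mathcal M$. Part 1 is immediate. A bound as in part 2 would give a computable bound on the length of an accepting computation, and would thus decide acceptance.

For part 3, the points (5.1) form a monotone sequence on a line. A semi-algebraic set contains either finitely many of them or all but finitely many. Either possibility would make the set of accepted inputs recursive. □

Lemma 5.2 of [20] bounds the final penalty parameter from below by the $l_1$ norm of the multipliers. Part 2 shows that there is no computable companion bound from above. In our problem that norm is $8/\Lambda$, and the penalty function is already exact for $\sigma=\sigma_1$.

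Constraint (4.3) is needed only for case (b). If we omit it and use a machine that never rejects, the proofs of (a) and (c) are unchanged. Hence the boundedness of $\sigma_k$ is undecidable even when the feasible set is compact and convex, and the Mangasarian–Fromovitz condition holds at all its points.

## 6. Results for the SQP method

Undecidability also occurs without infeasible or singular stationary points. Let $\beta$ be a positive integer. Define $G$ by (3.6), now with $\alpha=1/(100\beta^2)$, and put $\Lambda=6\beta C$. Consider the problem in nine variables

$$\min_{x,\tau}\ \Lambda\tau\quad\text{subject to}\quad G(x)\le\tau,\quad-\alpha\le\tau. \tag{6.1}$$

Increasing $\tau$ strictly improves every constraint, so the Mangasarian–Fromovitz condition holds at all points, feasible or not. The SQP method with unit steps adds to $(x,\tau)$ the solution $d=(d_x,d_\tau)$ of

$$\min\ \Lambda d_\tau+\tfrac12d^TB_kd\quad\text{subject to}\quad\max\{G(x;x+d_x),-\alpha\}\le\tau+d_\tau. \tag{6.2}$$

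Let $U'_\nu$ be the set of pairs $(x,\tau)$ such that $x$ represents the initial configuration for input $\nu$ at a scale $u<\min\{\eta,\alpha/(5C)\}$, and $|\tau|<Cu^2$. This set is open. It contains the point (5.1), extended by $\tau=0$, for any rational $u_0$ in this range.

**Theorem 6.1.** *Apply the SQP method to (6.1) from a point of $U'_\nu$, with any symmetric matrices whose eigenvalues lie in $[1/\beta,\beta]$. If the machine halts on input $\nu$, the method stops at a global solution. Otherwise it converges to the origin, which is a Kuhn–Tucker point but not a local minimizer. Thus, for the machine $\mathcal M$, it is undecidable whether the limit is a local minimizer.*

*If $\sigma_1\ge2\Lambda$, $\Delta_1\ge1$ and $\delta_1\le1/4$, then Algorithm 2.1 generates the same iterates and never changes its penalty parameter.*

*Proof.* Suppose that $x$ represents a configuration at scale $u$, with target $T$, and that $|\tau|\le5Cu^2$. The vector $d=(T-x,\;G(x;T)-\tau)$ is feasible for (6.2), and $\|d\|_2\le2Cu$.

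By (3.8), any feasible $d'$ satisfies $d'_\tau-d_\tau\ge\frac u2\|d'_x-d_x\|_1$. By convexity, its objective value exceeds that of $d$ by at least

$$\Lambda(d'_\tau-d_\tau)-2\beta Cu\|d'-d\|_1\ge(\Lambda-4\beta C-2\beta Cu)(d'_\tau-d_\tau)\ge0.$$

Hence $d$ is the unique solution of (6.2). The new value of $\tau$ is at most $Cu^2$ in modulus, so the hypothesis on $\tau$ is preserved at the next scale.

If the machine does not halt, the iterates therefore converge to the origin. There one of the active constraints has its gradient along the $\tau$ axis, so the origin is a Kuhn–Tucker point. It is not a local minimizer, because $G(0,0,(a,0))=-\alpha a^2$ for $0\le a\le1$.

If the machine halts, say by accepting, we reach a point with

$$x=(0,0,(a,0)),\qquad0<a\le1,\qquad|\tau+\alpha a^2|\le\alpha a. \tag{6.3}$$

Let $e_a$ and $e_\tau$ be the coordinate vectors for $a$ and $\tau$. At any point satisfying (6.3), put

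$$d^0=-(\tau+\alpha a^2)e_\tau,\qquad y=e_a-2\alpha a\,e_\tau.$$

On the line $d^0+\kappa y$, the objective of (6.2) is least at

$$\kappa^*=\frac{2\Lambda\alpha a-y^TB_kd^0}{y^TB_ky}\in\Big[\frac{\Lambda\alpha a}{2\beta},\;3\beta\Lambda\alpha a\Big]. \tag{6.4}$$

Here we used $|y^TB_kd^0|\le\Lambda\alpha a$ and $1\le\|y\|_2^2\le2$. Let $\kappa=\min\{\kappa^*,1-a\}$ and $d=d^0+\kappa y$. This vector is feasible by Lemma 3.3, and

$$\|B_kd\|_2\le7\beta^2\Lambda\alpha a=0.07\Lambda a.$$

We claim that $d$ solves (6.2). Any feasible $d'$ can be written as

$$d'=d+(a'-a-\kappa)y+y'+\chi e_\tau,$$

where $y'$ has only $X$, $Y$ and $b$ components. Inequality (3.12) gives

$$\chi\ge\tfrac a2\|y'\|_1+2\,\mathrm{dist}(a',[0,1]).$$

The gradient $\hat g=\Lambda e_\tau+B_kd$ of the objective therefore satisfies

$$\hat g^T(y'+\chi e_\tau)\ge\tfrac12\Lambda\chi\ge\Lambda\,\mathrm{dist}(a',[0,1]).$$

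Moreover, either $\hat g^Ty=0$, or $a+\kappa=1$ and $-3\Lambda\alpha\le\hat g^Ty\le0$. In both cases $\hat g^T(d'-d)\ge0$, which proves the claim.

The new point is feasible for (6.1) and satisfies (6.3), since its value of $\tau+\alpha a^2$ is $\alpha\kappa^2$. By (6.4), $a$ reaches one after finitely many steps. One more step gives $\tau=-\alpha$, which is the global minimum. This proves the assertions about the SQP method.

Now consider Algorithm 2.1 with $\sigma\ge2\Lambda$ and radius at least one. The multipliers of (6.2) sum to $\Lambda+(B_kd)_\tau\le2\Lambda$, and $\|d\|_\infty\le1$. Hence $d$ is also the unique solution of the penalty subproblem. Write $v$ and $v^+$ for the violations before and after the step. Then $\mathrm{Ared}\ge\mathrm{Pred}-\sigma v^+$.

At a point representing a configuration, Lemma 3.2 gives $v=(S\pm6C)u^2$, $v^+\le27Cu^2$ and

$$\mathrm{Pred}=\sigma v-\Lambda d_\tau-\tfrac12d^TB_kd\ge90\sigma Cu^2.$$

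Thus $r_k\ge0.7$ and $\mathrm{Pred}\ge\sigma v/4$.

At a point (6.3) we have $v^+=0$, so $r_k\ge1$ unless $d=0$. If $v>0$, the step $d^0=ve_\tau$ shows that $\mathrm{Pred}\ge(\sigma-\Lambda-\beta/2)v\ge\sigma v/4$.

Hence every nonzero step is accepted, the radius never decreases, and (2.1) never holds. □

## 7. Discussion

Whether a given polynomial problem has a Kuhn–Tucker point, a singular stationary point or an infeasible stationary point can be decided by quantifier elimination. What cannot be decided is which of them the algorithm approaches, even when the iterates are known to converge.

The results concern exact arithmetic and exact solutions of the subproblems. They are consistent with complexity bounds for approximate stationarity, because the simulation takes place close to a stationary point. In Theorem 5.4, an infeasibility test with a positive tolerance would end every sufficiently long computation, including those that would later reach the solution.

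The number of constraints grows with the size of the machine, and the sets $U_\nu$ become thin as $\nu$ increases. We do not claim stability under perturbations of the problem data. The bound $\beta$ is fixed before the problem is chosen. Quasi-Newton updates with a safeguard that enforces the stated bounds are therefore covered, but the damped BFGS update of [20] without such a safeguard is not.

## References

1. Ahmadi, A.A., Zhang, J. (2022): On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Prog. **195**, 783–792
2. Blum, L., Cucker, F., Shub, M., Smale, S. (1998): Complexity and Real Computation. Springer, New York
3. Bolte, J., Pauwels, E. (2016): Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. Math. Oper. Res. **41**, 442–465
4. Burke, J.V. (1992): A robust trust region method for constrained nonlinear programming problems. SIAM J. Optim. **2**, 325–347
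5. Byrd, R.H., Nocedal, J., Waltz, R.A. (2008): Steering exact penalty methods for nonlinear programming. Optim. Methods Softw. **23**, 197–213
6. Cartis, C., Gould, N.I.M., Toint, Ph.L. (2011): On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. SIAM J. Optim. **21**, 1721–1739
7. Chatziafratis, V., Roughgarden, T., Wang, J.R. (2019): On the computational power of online gradient descent. In: Proc. 32nd Conference on Learning Theory
8. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R. (2024): The complexity of computing KKT solutions of quadratic programs. In: Proc. 56th ACM Symposium on Theory of Computing; arXiv:2311.13738
9. Fearnley, J., Savani, R. (2015): The complexity of the simplex method. In: Proc. 47th ACM Symposium on Theory of Computing
10. Fletcher, R. (1982): A model algorithm for composite nondifferentiable optimization problems. Math. Prog. Study **17**, 67–76
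11. Graça, D.S., Zhong, N. (2015): An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable. Theory Comput. Syst. **57**, 478–520
12. Hempel, A.B., Goulart, P.J., Lygeros, J. (2015): Inverse parametric optimization with an application to hybrid system control. IEEE Trans. Automat. Control **60**, 1064–1069
13. Hoffman, A.J. (1952): On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265
14. Kanzow, C., Krüger, J. (2026): Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567
15. Koiran, P., Cosnard, M., Garzon, M. (1994): Computability with low-dimensional dynamical systems. Theoret. Comput. Sci. **132**, 113–128
16. Löfberg, J. (2026): The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930
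17. Mangasarian, O.L., Meyer, R.R. (1979): Nonlinear perturbation of linear programs. SIAM J. Control Optim. **17**, 745–752
18. Minsky, M.L. (1967): Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs
19. Moore, C. (1990): Unpredictability and undecidability in dynamical systems. Phys. Rev. Lett. **64**, 2354–2357
20. Yuan, Y. (1995): On the convergence of a new trust region algorithm. Numer. Math. **70**, 515–539
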